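# The Price of Halfspace Relaxation in the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halfspace-relaxation projection methods replace each convex set by a halfspace containing it. We determine what this costs for consistent split feasibility problems, for deterministic methods and in the worst case over all dimensions. Say that the halfspaces have *defect* $\tau$ if the distance from a query point to the set is at most $\sqrt{1+\tau^2}$ times its distance to the halfspace. Under an error bound with a large constant $\kappa$, reducing the error by a factor $\varepsilon\le1/4$ takes $\Theta((\kappa+\tau^2\kappa^2)\ln(1/\varepsilon))$ halfspaces for a set of defect $\tau$, and $\Theta(\kappa\ln(1/\varepsilon))$ matrix-vector products. One method, given $\kappa$ and the defects, attains the bounds for both sets and the matrix simultaneously. An analogous result holds for the residual without an error bound. When $\kappa\to\infty$ and $\tau^2\kappa\to0$, a second method attains, at high accuracy, the leading constant that is optimal for exact projections.

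## 1. Introduction

Given closed convex sets $C\subseteq R^n$, $Q\subseteq R^m$ and an $m\times n$ matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$\Gamma=\{x\in C\mid Ax\in Q\}.$$
We assume that $\Gamma\neq\emptyset$, and scale $A$ and $Q$ so that $\|A\|\le1$. We write $P_K$ and $d(\cdot,K)$ for the Euclidean projection onto $K$ and the distance to $K$.

The CQ algorithm [2] projects onto $C$ and $Q$. For a set $K=\{x\mid c(x)\le0\}$ with $c$ convex, Fukushima [3] projects instead onto
$$H(v)=\{x\mid c(v)+\langle\xi,x-v\rangle\le0\},\qquad \xi\in\partial c(v).\tag{1.1}$$
Yang [4] used this device in the CQ algorithm. Qu and Xiu [5] used it to minimize $\frac12\|y-Ax\|^2$ over $C\times Q$, which gave the halfspace-relaxation projection (HRP) method. Li [6] improved that method by optimizing its step length, proved convergence, and showed the gain numerically. These works leave open how fast an HRP method can be, and how much speed is lost by giving up exact projections.

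The answer depends on the quality of the halfspaces. A *halfspace oracle of defect* $\tau\ge0$ for $K$ returns, for each $v$, a closed halfspace $H(v)$ (possibly the whole space) such that
$$K\subseteq H(v),\qquad d(v,K)^2\le(1+\tau^2)\,d(v,H(v))^2.\tag{1.2}$$
Exact projection is the case $\tau=0$. In the language of [7], the map $v\mapsto P_{H(v)}v$ is a linearly regular cutter. We denote the defects for $C$ and $Q$ by $\tau_C$ and $\tau_Q$. For linear rates we use the usual error bound (cf. [8]), with $\kappa\ge1$:
$$d(x,\Gamma)\le\kappa\,d(Ax,Q),\qquad\forall x\in C.\tag{1.3}$$

The iteration bounds for CQ-type methods in [7, 8] grow quadratically in $\kappa$, however small the defects are. With exact projections, accelerated gradient methods need only $O(\kappa\ln(1/\varepsilon))$ iterations [9, 10]. The factor $(\kappa-1)/(\kappa+1)$ per iteration has been obtained for two subspaces and, locally, for manifolds [11, 12]; see also [13]. For general subgradient oracles, quadratic lower bounds are classical [14], and gradient sliding [15] separates the count of subgradients from that of smooth gradients. Finally, the analysis of relative errors in [16] preserves acceleration for errors of order $1/\kappa$.

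This paper determines the dependence on the defects. For deterministic methods, in the worst case over all dimensions, we prove that reducing $d(x,\Gamma)$ by a factor $\varepsilon\le1/4$ under (1.3) with $\kappa\ge7$ costs
$$\Theta\Big(\kappa\ln\frac1\varepsilon\Big),\qquad \Theta\Big((\kappa+\tau_C^2\kappa^2)\ln\frac1\varepsilon\Big),\qquad \Theta\Big((\kappa+\tau_Q^2\kappa^2)\ln\frac1\varepsilon\Big)\tag{1.4}$$
matrix-vector products, halfspaces for $C$, and halfspaces for $Q$, respectively. A single method attains all three bounds. Each lower bound holds even if the other two data are known explicitly.

Thus halfspaces match the order of exact projections if and only if $\tau=O(\kappa^{-1/2})$. This tolerance comes from the inclusion $K\subseteq H(v)$. Without the inclusion, a relative error of $1/\kappa$ can prevent all progress.

The main tool is a procedure that turns $J$ oracle calls into one halfspace whose relative loss of depth is $O(\tau^2/J)$. It combines Haugazeau's aggregation [17] with queries placed outside the current halfspace. Our first method applies Nesterov's scheme [18] to these halfspaces, with an estimate in the spirit of the inexact oracles of [19]. As in [6], it matters that the objective and its gradient vanish at a solution. Our second method is modelled on Young's over-relaxation [20]. The lower bounds use the resisting oracles of [14, 21].

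Section 2 collects the basic inequalities, and Section 3 states the methods. Section 4 estimates the depth of the aggregated halfspaces, and Section 5 proves the rates. Section 6 gives the worst-case examples and the main result, Theorem 6.4. Section 7 concludes.

## 2. Preliminaries

For a nonempty closed convex set $H$, the projection $p=P_Hv$ satisfies
$$\langle v-p,u-p\rangle\le0,\qquad\forall u\in H.\tag{2.1}$$

**Lemma 2.1.** *Let $p=P_Hv$, $h=\|v-p\|$ and $\gamma\in[0,1]$. Then*
$$\|p+\gamma(v-p)-u\|^2\le\|v-u\|^2-(1-\gamma^2)h^2,\qquad\forall u\in H.\tag{2.2}$$
*If $K\subseteq H$ is closed and convex and $d(v,K)^2\le(1+\delta)h^2$, then*
$$\|p+\gamma(v-p)-P_Kv\|^2\le(\gamma^2+\delta)h^2.\tag{2.3}$$

*Proof.* The right side of (2.2) exceeds the left by $2(1-\gamma)\langle v-p,p-u\rangle\ge0$. Taking $u=P_Kv$ gives (2.3). □

We measure infeasibility by
$$\operatorname{res}(x)=\big(d(x,C)^2+d(Ax,Q)^2\big)^{1/2}.$$

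**Lemma 2.2.** *Under (1.3), every $x\in R^n$ satisfies*
$$d(x,\Gamma)\le(\kappa+1)\,d(x,C)+\kappa\,d(Ax,Q)\le\sqrt2(\kappa+1)\operatorname{res}(x).\tag{2.4}$$

*Proof.* Apply (1.3) at $P_Cx$, and use the triangle inequality and $\|A\|\le1$. □

*Remark 2.3.* If the subgradients of $c$ have norm at most $L_1$, and $c(v)\ge L_0\,d(v,K)$ outside $K$ with $L_0>0$, then (1.1) satisfies (1.2) with $1+\tau^2=L_1^2/L_0^2$.

Small defects arise from truncated projections. Let $K$ be the positive semidefinite cone, and let $Y$ be the sum of some negative terms in the spectral decomposition of the query. Then $\{Z\mid\langle Y,Z\rangle\le0\}$ satisfies (1.2), where $\tau^2$ is the ratio of the discarded to the retained sum of squared negative eigenvalues.

## 3. Accelerated Halfspace-Relaxation Projection Methods

Both methods call the following procedure. Here $K$ has an oracle of defect $\tau$, and $\delta\in(0,1]$.

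**The procedure $\operatorname{Cut}_K(v,\delta)$**

*Step 1.* Set $J=\max\{1,\lceil12\tau^2/\delta\rceil\}$, $H_1=H(v)$ and $p_1=P_{H_1}v$. If $p_1=v$, return $H_1$.

*Step 2.* For $j=1,\dots,J-1$, put $\gamma_j=4/(j+7)$ and
$$v_j=p_j+\gamma_j(v-p_j),\qquad p_{j+1}=P_{H_j\cap H(v_j)}\,v,$$
$$H_{j+1}=\{x\mid\langle v-p_{j+1},x-p_{j+1}\rangle\le0\}.$$

*Step 3.* Return $H_J$.

**Algorithm 1 (gradient type HRP method)**

*Step 1.* Choose $x^0\in R^n$. Set $u^0=x^0$ and $k=0$.

*Step 2.* Set $\delta_k=1/(k+2)$ and
$$v^k=\frac{kx^k+2u^k}{k+2},\qquad C_k=\operatorname{Cut}_C(v^k,\delta_k),\qquad Q_k=\operatorname{Cut}_Q(Av^k,\delta_k).$$

*Step 3.* Compute
$$g^k=v^k-P_{C_k}v^k+A^T(Av^k-P_{Q_k}Av^k),$$
$$x^{k+1}=v^k-\tfrac14g^k,\qquad u^{k+1}=u^k-\tfrac{k+1}{8}g^k.$$
Increase $k$ by one and return to Step 2.

**Algorithm 2 (over-relaxation type HRP method)**

*Step 1.* Choose $x^0\in R^n$ and $\sigma\in(0,1]$. Set $z^{-1}=z^0=(x^0,Ax^0)$, $k=0$ and
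$$M=(1+\sigma)^2(\kappa+1),\quad r=\frac{M}{M+2},\quad a=\frac{\sigma}{2+\sigma},\quad\delta=\frac{\sigma^3}{144(\kappa+3)}.$$

*Step 2.* Put $\hat z^k=(\hat x,\hat y)=z^k+r(z^k-z^{k-1})$.

- If $k$ is even, set $H=\operatorname{Cut}_Q(\hat y,\delta)$ and $\bar z^k=(\hat x,P_H\hat y)$.
- If $k$ is odd, set $v=\hat x-A^T(A\hat x-\hat y)$, $H=\operatorname{Cut}_C(v,\delta)$, $\bar x^k=P_Hv$ and $\bar z^k=(\bar x^k,A\bar x^k)$.

*Step 3.* Set $z^{k+1}=\bar z^k+a(\hat z^k-\bar z^k)$. Increase $k$ by one and return to Step 2.

One *iteration* of Algorithm 2 consists of an even and an odd value of $k$.

*Remark 3.1.* Every projection is onto one halfspace or an intersection of two, and so has a closed form. Both methods store a fixed number of vectors. An iteration uses one product with $A$ and one with $A^T$, since $A\hat x$ can be updated by linear combinations once $Ax^0$ is known.

## 4. The Depth of the Halfspaces

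The query $v_j$ is kept outside $H_j$, and this makes the following estimate proportional to $\tau^2$.

**Theorem 4.1.** *The halfspaces of the procedure contain $K$ and satisfy*
$$d(v,K)\le\Big(1+\frac{4\tau^2}{j+7}\Big)d(v,H_j).\tag{4.1}$$
*Consequently, for every $J\ge\max\{1,12\tau^2/\delta\}$,*
$$d(v,K)^2\le(1+\delta)\,d(v,H_J)^2.\tag{4.2}$$
*The inequality in (1.2) is needed only at points within distance $d(v,K)$ of $K$.*

*Proof.* Write $d=d(v,K)$ and $h_j=\|v-p_j\|$. If $h_1=0$, then $d=0$ and there is nothing to prove. Otherwise (2.1) gives, by induction,
$$K\subseteq H_j\cap H(v_j)\subseteq H_{j+1}.$$
Also $p_j=P_{H_j}v$ and $0<h_j\le h_{j+1}\le d$. By (2.2) with $u=P_Kv$, we have $d(v_j,K)\le d$. This proves the last assertion.

Put $t=\gamma_jh_j$. The triangle inequality gives $d(v_j,K)\ge t+d-h_j$. Since $p_{j+1}\in H_j\cap H(v_j)$, it follows from (2.2) and (1.2) that
$$h_{j+1}^2-h_j^2+t^2\ge\|v_j-p_{j+1}\|^2\ge\frac{(t+d-h_j)^2}{1+\tau^2}\ge2t(t+d-h_j)-(1+\tau^2)t^2.$$
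Therefore
$$h_{j+1}^2\ge h_j^2+2\gamma_jh_j(d-h_j)-\tau^2\gamma_j^2h_j^2.\tag{4.3}$$

We prove $d\le(1+\tau^2\gamma_j)h_j$ by induction. For $j=1$ it follows from $\sqrt{1+\tau^2}\le1+\tau^2/2$. Suppose that it holds for $j$ and fails for $j+1$. Then $d-h_j>\tau^2\gamma_{j+1}h_j$.

Let $\theta=\gamma_j-\gamma_{j+1}=\gamma_j\gamma_{j+1}/4$. Since $\gamma_j\le9\gamma_{j+1}/8$, inequality (4.3) yields
$$h_{j+1}^2/h_j^2\ge1+\tau^2\gamma_j(2\gamma_{j+1}-\gamma_j)\ge1+3\tau^2\theta.$$
The number $y=\tau^2\theta/(1+\tau^2\gamma_{j+1})$ is at most $\min\{1,\tau^2\theta\}$, so $(1+y)^2\le1+3\tau^2\theta$. Hence
$$(1+\tau^2\gamma_{j+1})h_{j+1}\ge(1+\tau^2\gamma_{j+1})(1+y)h_j=(1+\tau^2\gamma_j)h_j\ge d,$$
a contradiction. This proves (4.1), and (4.2) follows from $(1+\delta/3)^2\le1+\delta$. □

## 5. Convergence

Throughout this section, $R=d(x^0,\Gamma)$. The first theorem needs no error bound.

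**Theorem 5.1.** *For every $N\ge1$, Algorithm 1 satisfies*
$$\operatorname{res}(x^N)\le4R/N.\tag{5.1}$$
*In $N$ iterations, an oracle of defect $\tau$ is called at most $N+6\tau^2N(N+3)$ times.*

*Proof.* The count follows by summing $J\le1+12\tau^2(k+2)$ over $k<N$. Put
$$\Phi=\tfrac12\operatorname{res}^2,\qquad\alpha_k=\frac{k+1}8,\qquad s_k=\frac{k(k+1)}{16},\qquad x^*=P_\Gamma x^0.$$
We show that $V_k=s_k\Phi(x^k)+\frac12\|u^k-x^*\|^2$ is nonincreasing.

Fix $k$, and write $v=v^k$ and $g=g^k$. The convex function $\varphi(x)=\frac12d(x,C_k)^2+\frac12d(Ax,Q_k)^2$ satisfies $\varphi\le\Phi$ and $\nabla\varphi(v)=g$. Convexity and (2.1) give, respectively,
$$\varphi(v)-\Phi(x^k)\le\langle g,v-x^k\rangle,\qquad2\varphi(v)\le\langle g,v-x^*\rangle.$$
Add these with weights $s_k$ and $\alpha_k$. Since $s_k(v-x^k)=\alpha_k(u^k-v)$, we obtain
$$(s_k+2\alpha_k)\varphi(v)-\tfrac12\alpha_k^2\|g\|^2+\tfrac12\|u^k-\alpha_kg-x^*\|^2\le V_k.\tag{5.2}$$

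Next let $p=P_{C_k}v$ and $h=\|v-p\|$. By (4.2) and (2.3), we have $\|v-P_Cv\|^2\le(1+\delta_k)h^2$ and $\|p-P_Cv\|^2\le\delta_kh^2$. Thus, for every $t\in R^n$,
$$\begin{aligned}d(v+t,C)^2&\le\|v-P_Cv\|^2+2\langle v-p,t\rangle+2\langle p-P_Cv,t\rangle+\|t\|^2\\&\le(1+2\delta_k)h^2+2\langle v-p,t\rangle+2\|t\|^2.\end{aligned}$$
The same estimate holds for $Q$ at $Av$, with increment $At$. Adding the two and taking $t=-g/4$ gives
$$\Phi(x^{k+1})\le(1+2\delta_k)\varphi(v)-\tfrac18\|g\|^2.\tag{5.3}$$

Now $s_{k+1}(1+2\delta_k)=s_k+2\alpha_k$ and $s_{k+1}\ge4\alpha_k^2$. So (5.2) and (5.3) imply $V_{k+1}\le V_k$. Hence $s_N\Phi(x^N)\le R^2/2$, which gives (5.1). □

For smooth constraints, the defect of (1.1) decreases at just the rate that Algorithm 1 requires. (Acceleration with linearized smooth constraints is also obtained, in another way, in [22].)

**Corollary 5.2.** *Let $C$ and $Q$ be zero sublevel sets of convex functions whose gradients are $L$-Lipschitz and have norm at least $G>0$ on the boundaries of the sets. With the halfspaces (1.1), estimate (5.1) holds if the procedure uses any fixed $J\ge\max\{1,192LR/G\}$.*

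*Proof.* Let $K=\{c\le0\}$ be either set. For $x\notin K$, put
$$y=P_Kx,\quad d=\|x-y\|,\quad b=\|\nabla c(y)\|,\quad e=\|\nabla c(x)-\nabla c(y)\|\le Ld.$$
Here $c(y)=0$, and $x-y$ is a positive multiple of $\nabla c(y)$. The standard inequality $c(x)\ge c(y)+\langle\nabla c(y),x-y\rangle+e^2/(2L)$ [23, Theorem 2.1.5] therefore reads $c(x)\ge bd+e^2/(2L)$. It follows that $\|\nabla c(x)\|^2\le(b+e)^2\le b^2+2Lc(x)$, and so
$$\frac{d^2}{d(x,H(x))^2}=\frac{d^2\|\nabla c(x)\|^2}{c(x)^2}\le1+\frac{2Ld}{G}.\tag{5.4}$$

Suppose inductively that $V_k\le R^2/2$. The derivation of (5.2) also applies with $C,Q$ in place of $C_k,Q_k$. Since $\|\nabla\Phi\|^2\le4\Phi$, it gives $\frac12s_{k+1}\Phi(v^k)\le V_k$. Hence $\operatorname{res}(v^k)\le8R\delta_k$. By (5.4), Theorem 4.1 applies at step $k$ with $\tau^2=16LR\delta_k/G$. Thus (4.2) holds, and $V_{k+1}\le V_k$. □

The next theorem gives a rate whose leading constant will be shown to be optimal.

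**Theorem 5.3.** *Assume (1.3), and put*
$$q=1-\frac{2}{(1+\sigma)^3(\kappa+3)}.$$
*The points $\bar x^{2N-1}$ of Algorithm 2 converge to a solution, and*
$$d(\bar x^{2N-1},\Gamma)\le\frac{6(\kappa+1)}{\sigma}\,q^NR.\tag{5.5}$$
*An iteration calls an oracle of defect $\tau$ at most $\max\{1,\lceil(12/\sigma)^3(\kappa+3)\tau^2\rceil\}$ times.*

*Proof.* The count follows from the choice of $\delta$. The rest of the proof has four parts.

*(a) Reduction to two sets.* Let $D=(I-A^TA)^{1/2}$, so that $Ux=(Dx,Ax)$ is an isometry. Put $K_k=R^n\times Q$ for even $k$, and $K_k=UC$ for odd $k$. Then $S=K_0\cap K_1=U\Gamma$. By (1.3), $d(w,S)\le\kappa\,d(w,K_0)$ on $K_1$. Lemma 2.2, applied to this pair of sets, gives
$$d(w,S)\le(\kappa+1)\big(d(w,K_0)+d(w,K_1)\big),\qquad\forall w.\tag{5.6}$$

Let $w^k,\hat w^k,p^k$ be the images of $z^k,\hat z^k,\bar z^k$ under $(x,y)\mapsto(Dx,y)$. Put $\mathcal H_k=R^n\times H$ for even $k$ and $\mathcal H_k=UH$ for odd $k$, where $H$ is the halfspace of Step 2. For odd $k$, we have $v=U^T\hat w^k$ and
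$$\|\hat w^k-Ux\|^2=\|\hat w^k-Uv\|^2+\|v-x\|^2,\qquad\forall x.$$
So for both parities, $K_k\subseteq\mathcal H_k$ and $p^k=P_{\mathcal H_k}\hat w^k$. Moreover, (4.2) gives $d(\hat w^k,K_k)^2\le(1+\delta)h_k^2$, where $n_k=\hat w^k-p^k$ and $h_k=\|n_k\|$.

Write $\Delta_k=w^k-w^{k-1}$ and $\eta_k=d(w^k,K_{k-1})$. From $w^{k+1}=p^k+an_k$ and (2.3),
$$\Delta_{k+1}-r\Delta_k=-(1-a)n_k,\qquad\eta_{k+1}^2\le(a^2+\delta)h_k^2.\tag{5.7}$$

*(b) A recursion.* For $w^*\in S$, define
$$\psi_k(w^*)=r\|\Delta_k\|^2+(1-r)\langle\Delta_k,w^k-w^*\rangle.$$
Let $\zeta=rw^{k-1}+(1-r)w^*$. Since $w^{k+1}-\zeta=\Delta_{k+1}+r\Delta_k+(1-r)(w^k-w^*)$, expansion shows that
$$\psi_{k+1}-r\psi_k=\langle\Delta_{k+1}-r\Delta_k,w^{k+1}-\zeta\rangle=(1-a)\big(\langle n_k,\zeta-p^k\rangle-ah_k^2\big).$$
By convexity, $d(\zeta,K_k)\le r\eta_{k-1}$. Hence (2.1) gives $\langle n_k,\zeta-p^k\rangle\le rh_k\eta_{k-1}$. Using $(1-a)/(2a)=1/\sigma$ and (5.7), we get
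$$\psi_{k+1}-r\psi_k\le\frac{r^2\eta_{k-1}^2-a^2h_k^2}{\sigma}\le\frac{r^2\eta_{k-1}^2-\eta_{k+1}^2+\delta h_k^2}{\sigma}.$$
Consequently $E_k=\sup_{w^*\in S}\psi_k(w^*)+(\eta_k^2+r\eta_{k-1}^2)/\sigma$ satisfies
$$E_{k+1}\le rE_k+\delta h_k^2/\sigma.\tag{5.8}$$
As $\Delta_0=0$, we have $E_0\le\operatorname{res}(x^0)^2/\sigma\le2R^2/\sigma$. In particular every $E_k$ is finite.

*(c) A lower bound for $E_k$.* Put
$$W_k^2=\|\Delta_k\|^2+(\eta_k^2+\eta_{k-1}^2)/\sigma,\qquad w^*=P_Sw^k,\qquad u=\|w^k-w^*\|.$$
By (5.6) and the Cauchy-Schwarz inequality,
$$u\le(\kappa+1)(\|\Delta_k\|+\eta_k+\eta_{k-1})\le(1+\sigma)(\kappa+1)W_k.\tag{5.9}$$
We claim that
$$-\langle\Delta_k,w^k-w^*\rangle\le\tfrac12(1+\sigma)(\kappa+1)W_k^2.\tag{5.10}$$

We may assume that the left side is positive. Then $-\Delta_k=t(w^k-w^*)/u+y$ with $t>0$ and $y\perp w^k-w^*$. The point $w^k+uy/(u+t)$ lies on the segment from $w^*$ to $w^{k-1}$, so it is within $\eta_{k-1}$ of $K_k$. Hence $d(w^k,K_k)\le\|y\|+\eta_{k-1}$. Repeating (5.9) with $y$ in place of $\Delta_k$ gives
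$$u\le(1+\sigma)(\kappa+1)\sqrt{W_k^2-t^2}.$$
The left side of (5.10) equals $tu$, and the claim follows.

Since $(1-r)M/2=r\ge1/2$, inequality (5.10) yields
$$E_k\ge rW_k^2-\frac{r}{1+\sigma}W_k^2\ge\frac\sigma4W_k^2.\tag{5.11}$$

*(d) The rate.* By (5.7), (5.11) and $1-a\ge2/3$, we have $h_k^2\le18(E_k+E_{k+1})/\sigma$. So (5.8) implies
$$(1-\omega)E_{k+1}\le(r+\omega)E_k,\qquad\omega=\frac{18\delta}{\sigma^2}=\frac{\sigma}{8(\kappa+3)}.$$
The parameters satisfy $1-r\ge(1+\sigma)(1-q)$ and $2\omega\le\sigma(1-q)$. Hence $r+2\omega\le q<1$, and so $(r+\omega)/(1-\omega)\le r+2\omega\le q$. Therefore $E_k\le2q^kR^2/\sigma$.

Since $p^k=P_{\mathcal H_k}w^{k+1}$ and $S\subseteq\mathcal H_k$, inequalities (5.9) and (5.11) give
$$d(\bar x^{2N-1},\Gamma)=d(p^{2N-1},S)\le d(w^{2N},S)\le4\sqrt2(\kappa+1)q^NR/\sigma.$$
This proves (5.5). Finally, $\|\Delta_k\|$ and $h_k$ decay geometrically. Thus $p^k$ converges to a point of $S$, and $\bar x^k=U^Tp^k$ ($k$ odd) converges to a point of $\Gamma$. □

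## 6. Worst-Case Examples

Fix $\kappa\ge7$, an integer $N\ge0$ and a deterministic method started at $x^0=0$. Its queries and its output are unrestricted.

Each example depends on hidden orthonormal vectors. A hidden vector is chosen when it is first needed, orthogonal to all earlier hidden vectors and to all queries so far, including the current one. Those left at the end are also chosen orthogonal to the output. Dimension $n_0=4N+3$ leaves room for these choices. Each answer will depend only on vectors already chosen, so the resulting run is the run of the method on the final instance.

For the first two examples, put $\rho=1-2/\kappa$ and $\ell=2N+2$. Define $\xi\in R^\ell$ and an $\ell\times\ell$ matrix $T$ by
$$\xi_k=\rho^{k-1},\qquad(Ty)_k=\frac{y_k-\rho y_{k-1}}{1+\rho}\quad(y_0=0).$$
The singular values of $T$ lie between $(1-\rho)/(1+\rho)=1/(\kappa-1)$ and $1$. Since $\rho^2\ge1/2$,
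$$\sum_{k>N+1}\xi_k^2\ge\tfrac12\rho^{2N+2}\|\xi\|^2\ge\tfrac14\rho^{2N}\|\xi\|^2.\tag{6.1}$$

*Example 6.1 (at most $N$ products with each of $A$ and $A^T$).* Let $V$ have the hidden vectors $e_1,\dots,e_\ell$ as columns, with $e_1$ fixed in advance. Take
$$C=R^{n_0},\qquad Q=\{e_1/(1+\rho)\},\qquad A=I+V(T-I)V^T.$$
Then $\|A\|\le1$, $\Gamma=\{V\xi\}$, and (1.3) holds.

Suppose that $e_1,\dots,e_j$ have been chosen. Because $T$ is lower bidiagonal, a product with $A^T$ needs no new hidden vector, and a product with $A$ needs only $e_{j+1}$. So the output is orthogonal to $e_{N+2},\dots,e_\ell$. By (6.1), its distance to $\Gamma$ is at least $\frac12\rho^Nd(0,\Gamma)$.

*Example 6.2 (at most $N$ exact projections).* Let $X=R^{n_0}\times\{0\}\subset R^{2n_0}$. Take hidden vectors $e_k\in X$ and $f_k\in X^\perp$ for $k\le\ell$. With $\alpha=(1+\rho)^{-1/2}$ and $\beta=\alpha\sqrt\rho$, the vectors
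$$\nu_1=\alpha e_1+\beta f_1,\qquad\nu_k=\alpha(\alpha e_k+\beta f_k)-\beta(\beta e_{k-1}-\alpha f_{k-1})\quad(2\le k\le\ell)$$
are orthonormal. Let
$$K=\{z\mid\langle\nu_1,z\rangle=\alpha,\ \langle\nu_k,z\rangle=0\text{ for }2\le k\le\ell\}.$$

For $z\in X$, put $y_k=\langle e_k,z\rangle-\xi_k$. The residuals of the equations of $K$ are $\alpha y_1$ and $(Ty)_k$ for $k\ge2$. Hence $X\cap K=\{z\in X\mid y=0\}$, and
$$d(z,X\cap K)=\|y\|\le(\kappa-1)\|Ty\|\le(\kappa-1)\,d(z,K).$$
By Lemma 2.2, (1.3) holds with $A=I$ both for $(C,Q)=(X,K)$ and for $(C,Q)=(K,X)$.

Choose $e_j$ and $f_j$ at the $j$th query to $K$. That query is orthogonal to $\nu_k$ for $k>j$, so its projection depends only on $\nu_1,\dots,\nu_j$. By (6.1), the distance from the output to $\Gamma$ is again at least $\frac12\rho^Nd(0,\Gamma)$.

*Example 6.3 (at most $N$ halfspaces of defect $\tau$).* Put $\lambda=(\kappa^2-1)^{-1/2}$. Assume $\tau>\lambda$, and let $\mu=\lambda/\tau$. Define
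$$\zeta_k=\mu(1-\mu^2)^{(k-1)/2}\quad(k\le N),\qquad\zeta_{N+1}=(1-\mu^2)^{N/2},$$
so that $\sum_{i>k}\zeta_i^2=(1-\mu^2)^k$ for $0\le k\le N$. With hidden vectors $e_1,\dots,e_{N+1}\in R^{n_0}$, put $y_k(x)=\langle e_k,x\rangle-\zeta_k$ and
$$F_k=\Big(\mu^2\sum_{i\le k}y_i^2+(1-\mu^2)y_k^2\Big)^{1/2}\ \ (k\le N),\qquad F_{N+1}=\mu\|y\|,\qquad F=\tau\max_kF_k.$$
The function $F$ is convex and $\tau$-Lipschitz, and $F\ge\lambda\|y\|$. Let
$$X=R^{n_0}\times\{0\},\qquad K=\{(x,t)\in R^{n_0+1}\mid F(x)-t\le0\}.$$
Then $\Gamma=X\cap K=\{(x,0)\mid y(x)=0\}$ and $d(0,\Gamma)=1$.

For $(x',t')\in K$ and any $x$, we have
$$\|y(x')\|^2+t'^2\le\kappa^2t'^2,\qquad\|y(x)\|\le\|x-x'\|+t'/\lambda\le\kappa\|(x,0)-(x',t')\|.$$
So (1.3) holds with $A=I$ for both orders of $X$ and $K$.

The oracle is (1.1) for $c(x,t)=F(x)-t$. As the subgradient $g$ of $F$, it uses the gradient of the active piece $\tau F_k$ of least index, or $0$ if $F(x)=0$. Outside $K$, the distance to this halfspace is $(F(x)-t)/\sqrt{1+\|g\|^2}$, and the distance to $K$ is at most $F(x)-t$. Thus (1.2) holds.

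Choose $e_j$ at the $j$th query $(x,t)$. Then $y_i(x)=-\zeta_i$ for $i\ge j$. For $j\le k\le N$, it follows that
$$F_k(x)^2-F_{N+1}(x)^2=(1-\mu^2)\zeta_k^2-\mu^2\sum_{i>k}\zeta_i^2=0.$$
So the least active index is at most $j$, and the answer depends only on $e_1,\dots,e_j$. The output is orthogonal to $(e_{N+1},0)$, so its distance to $\Gamma$ is at least $(1-\mu^2)^{N/2}$.

These examples match the bounds of Section 5.

**Theorem 6.4.** *Consider deterministic methods for consistent SFPs with $\|A\|\le1$, which use products with $A$ and $A^T$ and halfspace oracles of given defects $\tau_C,\tau_Q$. Measure cost in the worst case over all dimensions.*

*(i) Under (1.3) with a given $\kappa\ge7$, the optimal costs of finding $x$ with $d(x,\Gamma)\le\varepsilon\,d(x^0,\Gamma)$, for $0<\varepsilon\le1/4$, are those in (1.4).*

*(ii) Without an error bound, suppose that $d(x^0,\Gamma)\le R$ and $0<\varepsilon\le R/56$. Finding $x$ with $\operatorname{res}(x)\le\varepsilon$ costs $\Theta(R/\varepsilon)$ products, and $\Theta(R/\varepsilon+\tau^2R^2/\varepsilon^2)$ calls to each oracle, where $\tau$ is the defect of that oracle.*

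*(iii) In (i), suppose that $\tau_C^2,\tau_Q^2\le(\sigma/12)^3/(\kappa+3)$ for some $\sigma\in(0,1]$. Then the optimal number of calls to either oracle lies between*
$$\frac{\kappa-2}{2}\ln\frac1{2\varepsilon}\qquad\text{and}\qquad\Big\lceil(1+\sigma)^3\,\frac{\kappa+3}{2}\ln\frac{6(\kappa+1)}{\sigma\varepsilon}\Big\rceil.$$

*All implied constants are absolute. In each part, one method attains all the upper bounds. Each lower bound holds even if the other two of $A,C,Q$ are known explicitly.*

*Proof.* (i) By (2.4) and (5.1), $\lceil12(\kappa+1)\rceil$ iterations of Algorithm 1 halve the distance to $\Gamma$. Restarting $\lceil\log_2(1/\varepsilon)\rceil$ times gives the upper bounds.

For the lower bounds, we use $-\ln(1-t)\le t/(1-t)$. An oracle of defect $0$ satisfies (1.2) for every $\tau$. So Examples 6.1 and 6.2 show that each of the three budgets must satisfy
$$N\ge\frac{\kappa-2}{2}\ln\frac1{2\varepsilon}.\tag{6.2}$$
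For an oracle of defect $\tau$, Example 6.3 adds
$$N\ge2\big(\tau^2(\kappa^2-1)-1\big)\ln\frac1\varepsilon,\tag{6.3}$$
which is trivial when $\tau\le\lambda$. Together these give (1.4).

(ii) The upper bounds are Theorem 5.1 with $N=\lceil4R/\varepsilon\rceil$. For the lower bounds, take $\kappa=R/(8\varepsilon)\ge7$ and scale the examples so that $d(0,\Gamma)=R$. By (2.4), $\operatorname{res}(x)\le\varepsilon$ implies $d(x,\Gamma)\le2\kappa\varepsilon=R/4$. Now apply (6.2) and (6.3) with accuracy $1/4$.

(iii) Here Algorithm 2 calls each oracle once per iteration, so the claim follows from (5.5) and (6.2). □

Let first $\varepsilon\to0$, and then $\kappa\to\infty$ with $\kappa\max\{\tau_C^2,\tau_Q^2\}\to0$. By part (iii), the optimal number of calls is then $(1+o(1))\frac\kappa2\ln\frac1\varepsilon$, the same as with exact projections.

By (2.3), $P_{H(v)}v$ is within $\tau\,d(v,K)$ of $P_Kv$. This accuracy alone does not account for Theorem 6.4.

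**Proposition 6.5.** *Let $\kappa\ge7$. Suppose that the oracle for $Q$ only returns a point within $d(z,Q)/\kappa$ of $P_Qz$. For every deterministic method making at most $N$ calls, there is an instance satisfying (1.3), with $A$ and $C$ known, on which the output is no closer to $\Gamma$ than the starting point.*

*Proof.* Take $A=I$, $C=R^{n_0}\times\{0\}$ and $Q=\{(x,t)\mid t\ge\lambda\|x-e\|\}$, where $e$ is a hidden unit vector and $\lambda=(\kappa^2-1)^{-1/2}$. Then $\Gamma=\{\bar e\}$ with $\bar e=(e,0)$, and (1.3) holds as in Example 6.3.

Let the oracle return $P_Qz+\langle z-P_Qz,\bar e\rangle\bar e$. The horizontal part of a unit normal to $Q$ has norm at most $\lambda/\sqrt{1+\lambda^2}=1/\kappa$, so this answer is admissible.

For $z=(x,t)$ with $x\perp e$, symmetry gives $P_Qz=(e+\beta(x-e),t')$, where $\beta$ and $t'$ depend only on $\|x\|$ and $t$. The answer is then $(\beta x,t')$, which does not depend on $e$. We may therefore choose $e$ at the end, orthogonal to all queries and to the output. The output is then at distance at least $1=d(0,\Gamma)$ from $\Gamma$. □

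## 7. Conclusions

For consistent split feasibility problems with error bound constant $\kappa$, halfspaces of defect $\tau$ multiply the optimal number of oracle calls by $\Theta(1+\tau^2\kappa)$. They do not change the order of the number of matrix-vector products. The bounds are attained with closed-form projections and a fixed number of stored vectors.

Several points are not settled here. The lower bounds concern deterministic methods, in dimensions that grow with the budget. The constants in front of $\tau^2\kappa^2$ in the upper and lower bounds do not match. The methods use upper bounds on $\|A\|$ and on the defects, and the linear rates also use $\kappa$. Their constants have not been tuned or tested numerically.
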